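\documentclass[11pt, a4paper, oneside]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BL}{\mathcal{B}}
\newcommand{\Fz}{\mathcal{F}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\err}{err}
\allowdisplaybreaks

\begin{document}

\title{The Cost of Transferring Deep Networks to\\ Stochastic Feedforward Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic feedforward neural networks (SFNNs) with binary units are hard to train, so it is attractive to build them from pre-trained deterministic networks (DNNs). Lee, Kim, Chong and Shin proved such a transfer for an intermediate model that computes exact expectations internally. We treat the SFNN itself and determine how many binary units per neuron the transfer requires. Consider DNNs of width $N$ and fixed depth at least two, with bounded spectral norms and pre-activation ranges, whose neurons apply a non-affine Lipschitz function $f$ or the identity. With $M$ units per neuron, $\mathrm{polylog}\,N\le M\le N^2$, the best worst-case root mean square error is
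\[
\sqrt N\,\BL_M(f)+1/M,
\]
up to logarithmic factors in the value and in $M$. Here $\BL_\omega(f)$ is the uniform distance from $f$ to the functions of bandwidth $\omega$. Constant error therefore costs polylogarithmically many units per neuron for sigmoid, tanh and softplus, about $N^{1/4}$ for ELU, and about $N^{1/2}$ for ReLU. Deterministic binary units cost about $N^{1/2}$ for every $f$. The upper bound preserves the depth, and the lower bound allows any depth and any weights. For sigmoid networks the transfer is a Kronecker product of the weights with one fixed matrix of rank two. It reaches bias $\varepsilon$ with $O(\log^3(N/\varepsilon))$ units per neuron, where the hidden factor is polynomial in the depth and in the norms of the interlayer Jacobians.
\end{abstract}

\section{Introduction}\label{sec:intro}

A stochastic feedforward neural network (SFNN) passes random bits from one layer to the next \cite{neal}. Such networks are used to model one-to-many mappings \cite{tang,raiko}, and they describe hardware whose neurons signal with single electrons or photons \cite{dou}. Backpropagation does not apply to them directly, and the gradient estimators in use trade bias against variance \cite{raiko,psa}. Deterministic deep neural networks (DNNs), in contrast, are routinely trained at large scale.

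Lee, Kim, Chong and Shin \cite{lee} therefore asked whether the parameters of a trained DNN can be transferred to an SFNN. In their experiments, direct reuse of the parameters worked for sigmoid activations and failed for ReLU. They introduced an intermediate model, Simplified-SFNN, in which the layer above a stochastic layer takes an exact expectation, and proved that it approximates the DNN arbitrarily well. The remaining step, from that model to an SFNN, was supported by experiments only. The difficulty is that sampling noise turns into bias at every non-linearity, and the biases of $N$ neurons can add up coherently. If each neuron is replaced by the average of $M$ binary copies, the output can have bias of order $\sqrt N/M$ even when all weight matrices have norm at most one.

{\bf Contribution.}
We determine the cost of the full transfer, from a DNN to a network in which every hidden unit is a stochastic bit.

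First, we give an explicit transformation for sigmoid-DNNs (Theorem~\ref{thm:sigmoid}). It replaces each hidden-to-hidden weight matrix $\W$ by $\W\otimes\mathbf A$, where $\mathbf A$ is an $M\times M$ matrix that depends neither on the weights nor on data. Suppose that there are $L$ hidden layers and that the Jacobians between layers have norm at most $\Lambda$ at the given input. Then $M=O(L^3\Lambda^4\log^3(NL\Lambda/\varepsilon))$ suffices for bias $\varepsilon$, and the variance is $O(L\Lambda^2/M)$. With a modified softmax output, the SFNN also reproduces the predictive distribution of the DNN within total variation distance $\varepsilon$. Compared with averaging, the dependence on both $N$ and $\varepsilon$ improves from polynomial to polylogarithmic.

Second, we extend the transformation to every Lipschitz activation (Theorem~\ref{thm:general}) and prove a matching lower bound (Theorem~\ref{thm:lower}). For DNNs of fixed depth with bounded spectral norms and pre-activation ranges, the worst-case cost is governed by how well band-limited functions approximate the activation (Corollary~\ref{cor:law} and Table~\ref{tab:cost}). In particular, there is a polynomial gap between sigmoid and ReLU that no training procedure can close. It is caused by the kink of ReLU, and it is present even when all activations are bounded. The table also shows a provable advantage of stochastic binary units over deterministic ones.

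\begin{table}[t]
\centering
\caption{Binary units per neuron that are necessary and sufficient, up to factors polylogarithmic in $N$, for worst-case root mean square error $\varepsilon\in[1/N,1]$. The DNNs are those of Corollary~\ref{cor:law}.}
\label{tab:cost}
\medskip
\begin{tabular}{@{}lcc@{}}
\toprule
Activation of the DNN & Stochastic units & Deterministic units\\
\midrule
sigmoid, tanh, softplus & $1/\varepsilon$ & $N^{1/2}/\varepsilon$\\
ELU & $N^{1/4}/\varepsilon^{1/2}+1/\varepsilon$ & $N^{1/2}/\varepsilon$\\
ReLU & $N^{1/2}/\varepsilon$ & $N^{1/2}/\varepsilon$\\
\bottomrule
\end{tabular}
\end{table}

\section{Simple Transformations from DNN to SFNN}\label{sec:simple}

\subsection{Preliminaries}

A DNN with $L$ hidden layers computes
\[
\mathbf a^1=\W^1\x+\mathbf b^1,\qquad \mathbf h^\ell=f(\mathbf a^\ell),\qquad
\mathbf a^{\ell+1}=\W^{\ell+1}\mathbf h^\ell+\mathbf b^{\ell+1}\quad(1\le\ell\le L),
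\]
and outputs $F(\x)=\mathbf a^{L+1}$. The hidden layers and the output layer have at most $N\ge2$ \emph{neurons} each. For differentiable activations, let $\J^{k,\ell}=\partial\mathbf a^k/\partial\mathbf h^\ell$, $1\le\ell<k\le L+1$, be the Jacobians at the input $\x$.

An SFNN has hidden layers of binary \emph{units}. Given the previous layer, the units of a layer are independent, and each equals $1$ with probability $\sigma(\cdot)$ of a real affine function of the previous layer. Here $\sigma(t)=1/(1+e^{-t})$. Only the first hidden layer reads $\x$. Unless stated otherwise, the output $Y$ is an affine function of the last hidden layer. For a scalar output and a set $D$ of inputs, the \emph{error} of the transfer is
\[
\sup_{\x\in D}\big(\E\,[(Y-F(\x))^2\mid\x]\big)^{1/2}.
\]
It refers to a single forward pass.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\ii=\sqrt{-1}$. The letters $C,c$ denote positive constants that may change from line to line. They are absolute unless we say otherwise.

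\subsection{Replication, staircases and earlier work}

Representing a value by a bundle of noisy binary units goes back to von Neumann \cite{neumann}. The simplest version replaces a sigmoid neuron by the average of $M$ independent copies \cite{teh}, that is, $\W^\ell\leftarrow\W^\ell\otimes\frac1M\one\one^{\top}$. To see its bias, take $L=2$, zero biases, $\W^1=0$, $\W^2=\mathbf I$ and $\W^3=N^{-1/2}\one^\top$. Each second-layer pre-activation becomes an average of $M$ fair bits, so
\[
\E Y-F=\sqrt N\left(\frac{\sigma''(1/2)}{8M}+O(M^{-2})\right).
\]
Thus bias $\varepsilon$ needs $M$ of order $\sqrt N/\varepsilon$. Alternatively, one can approximate a Lipschitz activation on a bounded range by a staircase of $M$ threshold units, as in simulations by threshold circuits \cite{mss}. The error per neuron is $O(1/M)$, so the output error is $O(\sqrt N/M)$ at fixed depth and bounded spectral norms. Stochastic staircases appear in \cite{nair}. Rate-coded conversion to spiking networks likewise has an error of order $1/M$ per neuron after $M$ time steps \cite{rueckauer}.

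Several works remove the bias in related settings. Beuzeville, Latz and Higham \cite{beuzeville} show that a stochastically rounded ReLU network is exact in expectation under conditions ensuring that no pre-activation changes sign. Daniely and Granot \cite{daniely} propagate estimators with bounded variance in every direction through sigmoid and softplus networks. They multiply independent copies in a Taylor series, so the number of copies compounds with the depth, and the result is not a network of binary units. Koltchinskii and Zhilova \cite{kz} give optimal bias reduction for general smooth functions of a Gaussian mean. Their bounds are informative when the total noise variance is below one, which here would mean $M\gtrsim N$. We need the regime in which $N$ is exponential in a power of $M$.

\section{Transformation from Sigmoid-DNN to SFNN via Complex Averages}\label{sec:sigmoid}

\subsection{The transformation}

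We change the way in which the copies of a neuron are averaged. The averaging weights are complex numbers, although the resulting SFNN has real parameters.

\begin{lemma}\label{le:rule}
For integers $q\ge2$ and $R\ge20q^2$, there are $\boldsymbol\tau\in[-q,q]^R$ and $\boldsymbol\mu\in\C^R$ with $|\mu_r|\le16/R$ such that:
\begin{enumerate}
\item[(i)] $\sum_r\mu_rP(\tau_r)=P(\ii)$ for every polynomial $P$ of degree less than $q$.
\item[(ii)] Let $X_1,\dots,X_R$ be independent bounded real random variables, where the law of $X_r$ depends only on $\tau_r$. Then $\xi=\sum_r\mu_r(X_r-\E X_r)$ satisfies $\E\xi^k=0$ for $1\le k\le q$.
\end{enumerate}
\end{lemma}

The proof is in Section~\ref{sec:pfrule}. Take $R=M$ and
\[
\mathbf A=\one(\re\boldsymbol\mu)^\top+\boldsymbol\tau(\im\boldsymbol\mu)^\top\in\R^{M\times M}.
\]
We give the SFNN the following weights and biases:
\begin{equation}\label{eq:kron}
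\begin{aligned}
&(\W^1\otimes\one,\ \mathbf b^1\otimes\one)&&\text{in the first hidden layer},\\
&(\W^\ell\otimes\mathbf A,\ \mathbf b^\ell\otimes\one)&&\text{in hidden layer }\ell=2,\dots,L,\\
&(\W^{L+1}\otimes(\re\boldsymbol\mu)^\top,\ \mathbf b^{L+1})&&\text{in the output layer}.
\end{aligned}
\end{equation}
If $\mathbf B^L$ is its last hidden layer, then $Y=\re\mathbf z$, where $\mathbf z=(\W^{L+1}\otimes\boldsymbol\mu^\top)\mathbf B^L+\mathbf b^{L+1}$.

For classification, let $\pi_y(\mathbf z)=e^{z_y}/\sum_ke^{z_k}$. Put $\Phi_y(\mathbf z)=\pi_y(\mathbf z)$ if $\|\im\mathbf z\|_\infty\le1/2$, and $\Phi_y(\mathbf z)=\pi_y(\re\mathbf z)$ otherwise. In the first case all $e^{z_k}$, and hence their sum, have arguments in $[-1/2,1/2]$. It follows that $|\Phi_y|\le2$ and that $(\re\Phi_y)_y$ is a probability vector. The \emph{modified softmax output} draws the label from this vector.

\begin{theorem}\label{thm:sigmoid}
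There are absolute constants $C,C'$ with the following property. Let $\Lambda\ge1$, $0<\varepsilon<1/2$,
\[
M\ge CL^3\Lambda^4\log^3(NL\Lambda/\varepsilon),\qquad q=\lceil C'\log(NM/\varepsilon)\rceil .
\]
Apply \eqref{eq:kron} to any sigmoid-DNN with $L$ hidden layers and width at most $N$. At every input $\x$ where all $\|\J^{k,\ell}\|\le\Lambda$, and for every output coordinate $j$,
\[
|\E Y_j-F_j(\x)|\le\varepsilon,\qquad \E\,(Y_j-F_j(\x))^2\le \frac{CL\Lambda^2}{M}.
\]
At the same inputs, the distribution $P(y\mid\x)$ of the SFNN with the modified softmax output is within total variation distance $\varepsilon$ of $\pi(F(\x))$.
\end{theorem}

The proof is in Section~\ref{sec:pfsigmoid}. There is no assumption on $\W^1$ or on the biases. Since $\sigma'\le1/4$, one can take $\Lambda=4$ at every input and every depth if $\|\W^\ell\|\le4$ for $\ell\ge2$. The DNN can be trained by ordinary backpropagation, and no fine-tuning follows the transfer. As $\mathbf A$ has rank at most two, a forward pass of the SFNN costs two products with each $\W^\ell$ and $O(LNM)$ further operations.

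\subsection{Why complex averages?}

By Lemma~\ref{le:rule}(ii), the noise of a complex average is almost invisible to holomorphic functions, because the low-order terms of their Taylor series have mean zero. The next layer then receives a complex pre-activation $z$, while a binary unit accepts only a real one. Lemma~\ref{le:rule}(i) repairs this. Copy $r$ receives $\re z+\tau_r\im z$, and the weighted mean of the copies extrapolates to $\sigma(z)$.

Cancelling real noise by imaginary noise is classical for a Gaussian mean \cite{stefanski}. Our weights come from the zeros of the truncated exponential series \cite{szego}, and complex coefficients with prescribed power sums are known in approximation theory and numerical integration \cite{danchenko,castella}. The main work here is to make the cancellation survive in a wide and deep network. The noise in one layer has Euclidean norm of order $\sqrt{N/M}$, far larger than the distance from the real axis to the poles of $\sigma$. We show that every individual neuron nevertheless stays close to its value in the DNN. Small bias and concentration are proved together, by switching on the noise of one neuron at a time.

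\section{Extensions and Limits of the Transformation}\label{sec:ext}

\subsection{Extension to general activation functions}

Let $f:\R\to\R$ be $1$-Lipschitz and $K,\gamma\ge1$. The class $\mathcal N_f(N,L,K,\gamma)$ consists of scalar-output DNNs with $L$ hidden layers and width at most $N$, each with an input set $D$, such that:
\begin{itemize}
\item each hidden neuron applies $f$ or the identity;
\item $\|\W^\ell\|\le K$ for $2\le\ell\le L+1$;
\item as $\x$ ranges over $D$, each hidden pre-activation stays in an interval of length $\gamma$.
\end{itemize}
Identity neurons model skip connections. For ReLU and ELU they add nothing, since these functions are the identity on $[0,\infty)$. The last condition plays the role of the bound on activations used in \cite{lee}. Define
\[
\BL_\omega(f)=\inf_g\ \sup_{t\in\R}|f(t)-g(t)|,
\]
where $g$ ranges over continuous functions of at most linear growth whose distributional Fourier transform is supported in $[-\omega,\omega]$.

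\begin{theorem}\label{thm:general}
For every DNN in $\mathcal N_f(N,L,K,\gamma)$ and every $\omega\ge1$, there is an SFNN with $L$ hidden layers and at most
\[
C\omega\gamma L^4K^{4L}\log^5(NLK^L\gamma\omega)
\]
units per neuron whose error is at most $9LK^L\sqrt N\,\BL_\omega(f)+1/\omega$.
\end{theorem}

The proof, given in Section~\ref{sec:pfgeneral}, applies complex averages to a stochastic staircase.

\subsection{Lower bounds for every transformation}

The lower bounds use only the first hidden layer. An \emph{$m$-unit predictor} observes $m$ bits that are independent given $\x$, where bit $k$ equals $1$ with probability $p_k(\langle\mathbf w_k,\x\rangle+b_k)$. It outputs an arbitrary randomized function $Y$ of these bits. The weights and biases are arbitrary, and each $p_k$ is the sigmoid, the clipped ReLU $\min\{\max\{t,0\},1\}$, or the step function. The predictor is \emph{deterministic} if all $p_k$ are step functions. The definition covers every SFNN with $m$ first-layer units, with any stochastic or deterministic layers above them. With $m=MN$, it also covers the ReLU-based Simplified-SFNN of \cite{lee} with a stochastic first layer, when its expectation is estimated from $M$ samples.

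\begin{theorem}\label{thm:lower}
Let $f$ be $1$-Lipschitz and not affine. There are $c,C,N_0>0$, depending only on $f$, such that the following holds for $N\ge N_0$ and $1\le M\le N^2$.
\begin{enumerate}
\item[(a)] For some DNN in $\mathcal N_f(N,1,1,1)$, every $MN$-unit predictor has error at least $c/(M\log N)$.
\item[(b)] For the same DNN, every deterministic $MN$-unit predictor has error at least $c\sqrt N/(M\log^{3/2}N)$.
\item[(c)] For some DNN in $\mathcal N_f(N,2,1,1)$, every $MN$-unit predictor has error at least
\[
c\sqrt{\frac{N}{\log N}}\ \BL_{CM\log^5N}(f)-\frac{C}{M\log^3N}.
\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:pflower}. Part (c) reduces an arbitrary first layer to a Gaussian sequence model, and then uses the moment-matching method of \cite{lns,cailow}.

Let $\err_f(N,M)$ be the supremum, over $\mathcal N_f(N,L,K,\gamma)$, of the infimum of the errors of SFNNs with $L$ hidden layers and at most $MN$ units per layer.

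\begin{corollary}\label{cor:law}
Fix a non-affine $1$-Lipschitz $f$, a depth $L\ge2$ and $K,\gamma\ge1$. With constants depending on these, for large $N$ and $C\log^5N\le M\le N^2$,
\[
\frac{c}{\log N}\left(\sqrt N\,\BL_{CM\log^5N}(f)+\frac1M\right)
\le\err_f(N,M)\le
C\left(\sqrt N\,\BL_{cM/\log^5N}(f)+\frac{\log^5N}{M}\right).
\]
The lower bound holds for all $1\le M\le N^2$, and for SFNNs of any depth.
\end{corollary}

\begin{proof}
For the upper bound, take $\omega=cM/\log^5N$ in Theorem~\ref{thm:general}. For the lower bound, pad the DNNs of Theorem~\ref{thm:lower} with identity layers and average the bounds (a) and (c).
\end{proof}

Table~\ref{tab:cost} now follows from classical approximation theory \cite{timan}. If $f'$ extends to a bounded holomorphic function on a strip, then $\BL_\omega(f)\le Ce^{-c\omega}$. This covers sigmoid, tanh and softplus, as well as GELU and SiLU after scaling. For ReLU, homogeneity gives $\BL_\omega=\BL_1/\omega$ with $0<\BL_1<\infty$. For ELU, $f'$ is Lipschitz, so $\BL_\omega\le C\omega^{-2}$. The reverse inequality follows by integrating $f(t/\omega)$ against $\varphi''(t)$, where $\varphi$ is a Schwartz function with spectrum in $\{2\le|\xi|\le3\}$ and $\int_{-\infty}^0\varphi\ne0$. The last column of the table combines Theorem~\ref{thm:lower}(b) with the staircase of Section~\ref{sec:simple}.

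\section{Proofs of Theorems}

\subsection{Proof of Theorem \ref{thm:sigmoid}}\label{sec:pfsigmoid}

We state the key lemma in a form that also serves Theorem~\ref{thm:general}. Call
\[
g(t)=d_0+\sum_{u=1}^Ud_u\,\sigma(t-s_u),\qquad d_u,s_u\in\R,
\]
\emph{$q$-regular} if for every $t\in\R$,
\begin{equation}\label{eq:regular}
\sum_{u:\,|t-s_u|\le1/2}|d_u|\le4,\qquad\sum_{u:\,|t-s_u|\le q}d_u^2\le12 .
\end{equation}
Consider a DNN in which each neuron has its own $q$-regular activation with at most $U$ terms. We suppress the dependence of $g$ on the neuron. With $\boldsymbol\tau,\boldsymbol\mu$ from Lemma~\ref{le:rule}, define an SFNN with at most $RU$ units $B^\ell_{jru}$ per neuron by $\mathbf z^1=\mathbf a^1$ and
\begin{equation}\label{eq:sfnn}
\begin{gathered}
P(B^\ell_{jru}=1\mid\mathbf z^\ell)=\sigma(\re z^\ell_j+\tau_r\im z^\ell_j-s_u),\\
Z^\ell_j=d_0+\sum_{r,u}\mu_rd_uB^\ell_{jru},\qquad
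\mathbf z^{\ell+1}=\W^{\ell+1}\mathbf Z^\ell+\mathbf b^{\ell+1}.
\end{gathered}
\end{equation}
Each argument of $\sigma$ is a real affine function of the previous layer, as required.

\begin{lemma}\label{le:key}
Suppose that all $\|\J^{k,\ell}\|\le\Lambda$ at the input $\x$, where $\Lambda\ge1$, and that
\[
R\ge C_0L\Lambda^2q(q+L\Lambda)^2,\qquad q\ge C_0\log(NRU)
\]
for a sufficiently large absolute constant $C_0$. Then for all $j$,
\[
|\E z_j^{L+1}-a_j^{L+1}|\le e^{-q/4},\qquad\E|z_j^{L+1}-a_j^{L+1}|^2\le CL\Lambda^2/R .
\]
Moreover, $|\E\Phi(\mathbf z^{L+1})-\Phi(\mathbf a^{L+1})|\le e^{-q/4}$ for every function $\Phi$ that is bounded by $1$ everywhere and holomorphic on $\{\|\mathbf z-\mathbf a^{L+1}\|_\infty<1/2\}$.
\end{lemma}

\begin{proof}
See Section~\ref{sec:pfkey}.
\end{proof}

The sigmoid is $q$-regular with $U=1$, and then \eqref{eq:sfnn} with $R=M$ is the network \eqref{eq:kron}. Take $C'=\max\{C_0,4\}$. If $C$ is large, the assumption on $M$ implies $M\ge4C_0L^3\Lambda^4q^3$, so Lemma~\ref{le:key} applies, and $Ne^{-q/4}\le\varepsilon$. Taking real parts gives the bias and variance bounds. Applying the last assertion to $\Phi_y/2$ and summing over the labels bounds the total variation distance by $Ne^{-q/4}$. This proves Theorem~\ref{thm:sigmoid}.

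\subsection{Proof of Theorem \ref{thm:general}}\label{sec:pfgeneral}

\begin{lemma}\label{le:stair}
Let $f$ be $1$-Lipschitz, let $I$ be an interval of length $\gamma$, and let $\beta=C_1L\omega$ and $q\ge C_1\log(2L)$, where $q$ is an integer and $C_1$ is a large absolute constant. There is a function $g$ with
\[
\sup_\R|g'|\le1+1/L,\qquad\sup_I|g-f|\le3\BL_\omega(f)+C\gamma e^{-q},
\]
such that $t\mapsto\beta g(t/\beta)$ is $q$-regular with $U\le\beta\gamma q+2q^2+1$ terms.
\end{lemma}

\begin{proof}
See Section~\ref{sec:pfstair}.
\end{proof}

Put $\Lambda=eK^L$, $q=\lceil C\log(NLK^L\gamma\omega)\rceil$ and $R=\lceil C_0L\Lambda^2q(q+L\Lambda)^2\rceil$. For large $C$ we have $q\ge C_0\log(NRU)$. Replace each activation by the function $g$ of Lemma~\ref{le:stair}, where $I$ contains the range of that neuron's pre-activation. For identity neurons, use the lemma with the identity, for which $\BL_\omega=0$.

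Let $\tilde{\mathbf a}^\ell$ be the pre-activations of the new DNN. For $\x\in D$, the triangle inequality through $g(\mathbf a^\ell)$ gives
\[
\|\tilde{\mathbf a}^{\ell+1}-\mathbf a^{\ell+1}\|\le K(1+1/L)\|\tilde{\mathbf a}^\ell-\mathbf a^\ell\|+K\sqrt N\,\big(3\BL_\omega(f)+C\gamma e^{-q}\big).
\]
Hence the output changes by at most $9LK^L\sqrt N\BL_\omega(f)+1/(2\omega)$. All Jacobians of the new DNN have norm at most $\Lambda$.

Now multiply $\W^1$ and all biases by $\beta$, and use the activations $\beta g(\cdot/\beta)$. This multiplies the output by $\beta$ and leaves the Jacobians unchanged. By Lemma~\ref{le:key}, $Y=\re z^{L+1}/\beta$ estimates $\tilde a^{L+1}$ with root mean square error at most $(CL\Lambda^2/R)^{1/2}/\beta\le1/(2\omega)$. Finally, $RU\le C\omega\gamma L^4\Lambda^4q^5$. This proves Theorem~\ref{thm:general}.

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:pflower}

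Here constants may depend on $f$, and $N$ is large. Put $m=MN\le N^3$, and fix an interval $I$ of length $1/4$ on which $f$ is not affine.

The \emph{break points} of $p_k$ are $0$ for the sigmoid and the step function, and $0,1$ for the clipped ReLU. Each break point defines a hyperplane in the space of the variables that we perturb. We ignore units that do not depend on these variables. For the others, $\mathbf w_k$ now denotes the unit normal, and $d_k$ the distance from a random base point to the nearest hyperplane of unit $k$. Given $d_0>0$, call the units in $\Fz=\{k:d_k\le d_0\}$ \emph{frozen}. If $P(d_k\le d)\le\alpha d$ for all $k$ and all $d\ge d_0$, then
\begin{equation}\label{eq:frozen}
\E|\Fz|\le\alpha md_0,\qquad\E\sum_{k\notin\Fz}d_k^{-2}\le m\int_{d_0}^\infty\frac{2\alpha t}{t^3}\,dt=\frac{2\alpha m}{d_0}.
\end{equation}

\paragraph{Parts (a) and (b).}
Take $F(\x)=N^{-1/2}\sum_if(x_i)$ on $D=(I')^N$, where $I'$ is the interval of length $1$ concentric with $I$. Draw the base point $\x$ uniformly from $I^N$. By the cube slicing theorem \cite{ball}, each $\langle\mathbf w_k,\x\rangle$ has density at most $4\sqrt2$, so \eqref{eq:frozen} holds with $\alpha=C$.

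The vector $\mathbf s=(f'(x_i))_i$ has independent coordinates in $[-1,1]$ with a common positive variance. Its squared distance to a fixed subspace of dimension at most $N/2$ has mean at least $cN$. Convex $1$-Lipschitz functions of such a vector have sub-Gaussian tails with an absolute constant \cite{talagrand}. Hence this distance exceeds $c_1\sqrt N$ with probability at least $1-e^{-cN}$, for some $c_1>0$. Let $\mathcal W$ consist of the normals $\mathbf w_k$ and the coordinate vectors. At most $e^{4c_2N}$ subspaces are spanned by at most $c_2N/\log N$ elements of $\mathcal W$. For small $c_2$, with probability $1-o(1)$,
\begin{equation}\label{eq:far}
\mathbf s\text{ is at distance more than }c_1\sqrt N\text{ from all these subspaces.}
\end{equation}

Let $d_0=c_3/(M\log N)$ with $c_3$ small, and let
\[
\epsilon_i=\sup_{0<|t|\le d_0}\left|\frac{f(x_i+t)-f(x_i)}t-f'(x_i)\right|.
\]
By dominated convergence, $\E\epsilon_i^2=o(1)$. By \eqref{eq:frozen} and Markov's inequality, we can fix a base point for which \eqref{eq:far} holds and
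\[
|\Fz|\le\frac{c_2N}{2\log N},\qquad\sum_{k\notin\Fz}d_k^{-2}\le\frac{Cm}{d_0},\qquad\|\boldsymbol\epsilon\|=o(\sqrt N).
\]

Put $T=c_4N/\sqrt{\log N}$ and consider the closed convex set
\[
\mathcal C=\mathrm{span}\{\mathbf w_k:k\in\Fz\}+T\,\mathrm{conv}(\pm\mathcal W)+\{\mathbf v:\|\mathbf v\|\le c_4\sqrt N\}.
\]
Every point of $\mathrm{conv}(\pm\mathcal W)$ is within $1/\sqrt p$ of an average of $p$ elements of $\pm\mathcal W$, as one sees by sampling them independently (Maurey's argument). With $p=\lfloor c_2N/(2\log N)\rfloor$ and $c_4$ small, \eqref{eq:far} shows that $\mathbf s\notin\mathcal C$. Let $\mathbf z$ separate $\mathbf s$ from $\mathcal C$, normalized by $\langle\mathbf s,\mathbf z\rangle=T$. Then
\[
\mathbf z\perp\mathbf w_k\ \ (k\in\Fz),\qquad|\langle\mathbf w,\mathbf z\rangle|\le1\ \ (\mathbf w\in\mathcal W),\qquad\|\mathbf z\|\le\frac{T}{c_4\sqrt N}.
\]
For $0<t\le d_0/2$ we have $\x+t\mathbf z\in D$ and
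\begin{equation}\label{eq:gap}
F(\x+t\mathbf z)-F(\x)\ge\frac{t\,(T-\|\boldsymbol\epsilon\|\|\mathbf z\|)}{\sqrt N}\ge ct\sqrt{\frac N{\log N}}.
\end{equation}

Along this segment the frozen units do not change, and every other unit $k$ stays at distance at least $d_k/2$ from its hyperplanes. A deterministic predictor thus sees the same bits at both ends, and $t=d_0/2$ gives (b).

For (a), view the firing probability $p$ of a unit $k\notin\Fz$ as a function of the displacement along $\mathbf w_k$. On the segment, either $p$ is constant or $(p')^2/(p(1-p))\le4/d_k^2$. Indeed, for a sigmoid of slope $\beta$ at distance $r$ from its hyperplane, this ratio is $\beta^2\sigma'(\beta r)\le r^{-2}$. For a clipped ReLU in its linear range, at distances $r_1,r_2$ from its hyperplanes, it is $1/(r_1r_2)$. So $\arcsin\sqrt p$ changes by at most $t/d_k$, and the squared Hellinger distance between the laws of the bits at the two ends is at most $Ct^2m/d_0$. For $t=c\sqrt{d_0/m}\le d_0/2$, their total variation distance is at most $1/2$. Then at one of the two inputs, $Y$ misses $F$ by at least half the gap \eqref{eq:gap} with probability at least $1/4$. The gap is at least $c/(M\log N)$, which gives (a).

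\paragraph{Part (c).}
We use three lemmas, proved in Section~\ref{sec:pfthree}. The symbols $G,G',G_k$ denote independent standard Gaussian variables.

\begin{lemma}\label{le:cramer}
If $u$ is uniform on $I$, then $|\E e^{\ii(au+bf(u))}|\le\exp(-c\min\{b^2,1\})$ for all $a,b\in\R$.
\end{lemma}

\begin{lemma}\label{le:simulate}
Let $p$ be one of the three firing functions composed with an increasing affine map, and suppose that it has no break point in $(-d,d)$. Let $q\ge2$ and $\rho=d/(2q^{3/2})$. There is $\psi:\R\to[0,1]$ with $|\E\psi(t+\rho G)-p(t)|\le e^{-q}$ for all $|t|\le d/2$.
\end{lemma}

\begin{lemma}\label{le:local}
Let $E$ be the supremum, over intervals of length $2r$, of the error of best uniform approximation of $f$ by polynomials of degree at most $q$, where $q\ge1$. Then $\BL_{Cq^2/r}(f)\le C(E+re^{-q})$.
\end{lemma}

\emph{The DNN.} Put $q=\lceil10\log N\rceil$, $\kappa=\lceil Cq\rceil$ and $n=\lfloor N/(\kappa+1)\rfloor$. The input consists of $\mathbf u\in I^{n\times\kappa}$ and $\mathbf y\in\R^n$. Let
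\[
Q_j(\mathbf u)=\frac1\kappa\sum_{i=1}^\kappa f(u_{ji}),\qquad
F(\mathbf u,\mathbf y)=\frac1{\sqrt n}\sum_{j=1}^nf\left(\frac{y_j+Q_j(\mathbf u)}2\right).
\]
For a number $t_0$ chosen below, substitute $y_j=2(t_0+z_j)-Q_j(\mathbf u)$, so that $F=n^{-1/2}\sum_jf(t_0+z_j)$. Define $D$ by restricting each $y_j$ to an interval of length $1$ that contains all its values with $|z_j|\le1/8$. This DNN belongs to $\mathcal N_f(N,2,1,1)$.

\emph{The base point.} We perturb only $\mathbf z$. The base point is $\mathbf z=0$ with $\mathbf u$ uniform. In the variable $\langle\mathbf w_k,\mathbf z\rangle$, a break point of unit $k$ equals $\frac12\langle\mathbf w_k,\mathbf Q(\mathbf u)\rangle$ plus an affine function of $\mathbf u$. By Lemma~\ref{le:cramer}, its characteristic function $\varphi$ satisfies
\[
|\varphi(\xi)|\le\exp\Big(-c\kappa\sum_j\min\{\xi^2w_{kj}^2/\kappa^2,1\}\Big)\le\exp\big(-c\min\{\xi^2/\kappa,\kappa\}\big).
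\]
Esseen's inequality \cite{esseen} bounds the probability of an interval of length $2d$ by $Cd\int_{|\xi|\le1/d}|\varphi|$. Therefore
\[
P(d_k\le d)\le C(d\sqrt\kappa+e^{-c\kappa})\le\alpha d\qquad(d\ge e^{-q}),
\]
where $\alpha=C\sqrt q$ depends neither on $t_0$ nor on the predictor. Set
\[
d_0=\frac n{16\alpha m},\qquad\theta=\frac{d_0}{3q^{3/2}},\qquad r=\frac\theta{24}.
\]
Then $e^{-q}\le d_0\le1/4$, and $\theta$ is of order $1/(Mq^3)$.

Let $E$ be as in Lemma~\ref{le:local}, and choose an interval of length $2r$ on which the approximation error is at least $E/2$. By Hahn--Banach duality, this interval carries two probability measures whose moments agree up to order $q$ and whose integrals of $f$ differ by at least $E$. Let $t_0$ be their common mean, and let $\nu_0,\nu_1$ be their translates by $-t_0$. These are centered and supported in $[-2r,2r]$. The DNN is now fixed.

Given a predictor, \eqref{eq:frozen} lets us fix $\mathbf u$ such that $|\Fz|\le n/4$ and $\sum_{k\notin\Fz}d_k^{-2}\le n/(2d_0^2)$.

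\emph{Poorly observed coordinates.} Put $\rho_k=d_k/(2q^{3/2})$ and $\mathbf H=\sum_{k\notin\Fz}\rho_k^{-2}\mathbf w_k\mathbf w_k^\top$. Its trace is at most $n/(4\theta^2)$, so at most $n/4$ eigenvalues exceed $\theta^{-2}$. Let $V$ be the orthogonal complement of the corresponding eigenvectors and of the frozen normals. Then $\dim V\ge n/2$, and $\mathbf v^\top\mathbf H\mathbf v\le\theta^{-2}\|\mathbf v\|^2$ on $V$.

The restricted invertibility theorem \cite{ss}, with parameter $1/2$, says that an $n\times n$ matrix $\boldsymbol\Pi$ has $\lfloor\|\boldsymbol\Pi\|_F^2/(4\|\boldsymbol\Pi\|^2)\rfloor$ columns whose Gram matrix has all eigenvalues at least $\|\boldsymbol\Pi\|_F^2/(4n)$. For the orthogonal projection $\boldsymbol\Pi$ onto $V$, it gives a set $S$ with $|S|\ge n/16$ and $\boldsymbol\Pi_{SS}\succeq\mathbf I/8$. The map $\mathbf T=\boldsymbol\Pi_{\cdot S}\boldsymbol\Pi_{SS}^{-1}:\R^S\to V$ satisfies $(\mathbf T\boldsymbol\zeta)_S=\boldsymbol\zeta$ and $\|\mathbf T\|^2\le8$.

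\emph{Two indistinguishable priors.} Under prior $i\in\{0,1\}$, the coordinates of $\mathbf z$ are independent, with law $\nu_i$ on $S$ and centered Gaussian with variance $\theta^2$ off $S$. Write $\boldsymbol\zeta=\mathbf z_S$. Every unit linear form of $\mathbf z$ is centered and $\theta$-sub-Gaussian. So, except with probability $(m+n)e^{-q}$, the input lies in $D$ and all $|\langle\mathbf w_k,\mathbf z\rangle|\le d_0/2$.

Consider the auxiliary observations
\[
\mathbf z'=\mathbf z-\mathbf T\boldsymbol\zeta,\qquad O_k=\langle\mathbf w_k,\mathbf T\boldsymbol\zeta\rangle+\rho_kG_k\quad(k\notin\Fz).
\]
From them one can simulate the bits of the predictor. For a frozen unit, $\langle\mathbf w_k,\mathbf z\rangle=\langle\mathbf w_k,\mathbf z'\rangle$ is known exactly. For any other unit, apply Lemma~\ref{le:simulate} to $O_k+\langle\mathbf w_k,\mathbf z'\rangle=\langle\mathbf w_k,\mathbf z\rangle+\rho_kG_k$. The simulated bits are independent given $\mathbf z$, so the simulation has total variation error $O(me^{-q})=o(1)$ under either prior.

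The vector $\mathbf z'$ vanishes on $S$. Given $\boldsymbol\zeta$, the variables $z'_j/\theta$ ($j\notin S$) and $O_k/\rho_k$ form a Gaussian vector with identity covariance and mean $\mathbf P\boldsymbol\zeta$, where
\[
\|\mathbf P\|^2\le\theta^{-2}\|\mathbf T\|^2+\|\mathbf T^\top\mathbf H\mathbf T\|\le16/\theta^2 .
\]
This vector can in turn be generated from $(\zeta_j+\frac\theta4G_j)_{j\in S}$, by applying $\mathbf P$ and adding Gaussian noise of covariance $\mathbf I-\frac{\theta^2}{16}\mathbf P\mathbf P^\top$.

Relative to the law of $\frac\theta4G$, the variable $\zeta_j+\frac\theta4G$ has density $\sum_k\E(4\zeta_j/\theta)^k\,\mathrm{He}_k(4\cdot/\theta)/k!$, where the Hermite polynomial $\mathrm{He}_k$ has Gaussian $L^2$ norm $\sqrt{k!}$. The terms with $k\le q$ agree under the two priors, and $|4\zeta_j/\theta|\le1/3$. Hence each coordinate contributes at most $3^{-q}$ to the total variation distance. It follows that the laws of $Y$ under the two priors are at distance $o(1)$.

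\emph{Conclusion.} The means of $F$ under the two priors differ by at least $\sqrt nE/16$, and both variances are at most $\theta^2$. Let $\mathcal E$ be the error of the predictor. If $\sqrt nE/16>20(\mathcal E+\theta)$, then by Chebyshev's inequality, comparing $Y$ with the midpoint of the two means identifies either prior with probability at least $0.98-o(1)$. This is impossible. Together with Lemma~\ref{le:local}, we obtain
\[
\mathcal E\ge\frac{\sqrt nE}{320}-\theta\ge c\sqrt n\,\BL_{CMq^5}(f)-C\theta .
\]
This proves (c), and with it Theorem~\ref{thm:lower}.

\subsection{Proof of Lemma \ref{le:rule}}\label{sec:pfrule}

For $n\ge1$, define $\lambda_1,\dots,\lambda_n$ by $\prod_r(1+\lambda_rt)=e_n(t):=\sum_{k\le n}t^k/k!$. Since $\log e_n(t)=t+O(t^{n+1})$,
\begin{equation}\label{eq:power}
\sum_r\lambda_r=1,\qquad\sum_r\lambda_r^p=0\quad(2\le p\le n).
\end{equation}
For $|t|\le n/4$,
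\[
|1-e^{-t}e_n(t)|=\left|\int_0^t\frac{e^{-s}s^n}{n!}\,ds\right|\le\frac{e^{|t|}|t|^{n+1}}{(n+1)!}\le\left(\frac{e^{5/4}}4\right)^{n+1}<1 .
\]
So $e_n$ has no zero in this disc, and $|\lambda_r|\le4/n$.

By Bernstein's growth inequality \cite{timan}, a complex polynomial of degree less than $q$ satisfies
\[
|P(\ii)|\le\big(q^{-1}+\sqrt{1+q^{-2}}\big)^q\max_{[-q,q]}|P|\le e\max_{[-q,q]}|P|.
\]
Hence no hyperplane separates $(1,\ii,\dots,\ii^{q-1})$ from the compact set
\[
\{\zeta\,(1,t,\dots,t^{q-1}):\zeta\in\C,\ |\zeta|\le e,\ t\in[-q,q]\}.
\]
By Carath\'eodory's theorem, there are $2q+1$ nodes $t_k\in[-q,q]$ and coefficients $c_k\in\C$ with $\sum_k|c_k|\le e$ and $\sum_kc_kP(t_k)=P(\ii)$ for all such $P$.

To node $k$ assign $n_k=q+\lceil|c_k|R/4\rceil$ indices. Give them $\tau=t_k$ and the weights $c_k\lambda_1,\dots,c_k\lambda_{n_k}$, constructed with $n=n_k$. These weights have modulus at most $16/R$. We have used at most $(2q+1)(q+1)+eR/4\le R$ indices, and we set $\mu=\tau=0$ for the rest. Property (i) follows from $\sum\lambda_r=1$. For (ii), the contribution of group $k$ to the coefficient of $s^p$ in $\log\E e^{s\xi}$ is a common cumulant times $c_k^p\sum_r\lambda_r^p/p!$. It vanishes for $p=1$ by centering, and for $2\le p\le q$ by \eqref{eq:power}. Thus $\E e^{s\xi}=1+O(s^{q+1})$. This proves Lemma~\ref{le:rule}.

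\subsection{Proof of Lemma \ref{le:key}}\label{sec:pfkey}

Put $\delta=c_0/(q+L\Lambda)$ and $\eta=56/\sqrt R$, where $c_0$ is a small absolute constant. By taking $C_0$ large, we can make $q$ as large and $c_1$ as small as we wish in
\begin{equation}\label{eq:small}
\Lambda\eta\sqrt{Lq}\le c_1\delta,\qquad\max\{N,L,\Lambda,R,U,1/\delta\}\le e^{q/100}.
\end{equation}
Since $|\sigma'(\zeta)|\le Ce^{-|\re\zeta|}$ for $|\im\zeta|\le2$, condition \eqref{eq:regular} gives $|g'|,|g''|\le C$ on $|\im\zeta|\le1$.

Whenever the argument of $\sigma$ in \eqref{eq:sfnn} exceeds $q$ in absolute value, clamp that unit to its likelier value. The clamped and the original SFNN can be coupled to agree except with probability $NLRUe^{-q}$. We work with the clamped network until the last paragraph.

\paragraph{Step 1: one neuron.}
Condition on the layers below $\ell$, and suppose $|\im z_j^\ell|\le\delta$ for all $j$. The function $t\mapsto g(\re z^\ell_j+t\im z^\ell_j)-g(\re z^\ell_j)$ is holomorphic and bounded by $C$ for $|t|\le1/\delta$. On $|t|\le q$ it therefore differs from its Taylor polynomial of degree $q-1$ by at most $C(q\delta)^q\le Ce^{-q}$. Without clamping, the mean of $Z_j^\ell$ is $\sum_r\mu_rg(\re z_j^\ell+\tau_r\im z_j^\ell)$. By \eqref{eq:regular}, clamping changes it by at most $Ce^{-q}$. So Lemma~\ref{le:rule}(i) gives
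\begin{equation}\label{eq:mean}
|\E Z_j^\ell-g(z_j^\ell)|\le Ce^{-q}.
\end{equation}
The noises $\xi_j=Z_j^\ell-\E Z_j^\ell$ are independent. Each is a linear combination of centered unclamped bits, whose squared coefficients have moduli summing to at most $12\cdot16^2/R\le\eta^2$. Hoeffding's inequality and Lemma~\ref{le:rule}(ii) give
\begin{equation}\label{eq:moments}
\E|\xi_j|^q\le(C\eta\sqrt q)^q,\qquad\E\xi_j^k=0\quad(1\le k\le q).
\end{equation}

\paragraph{Step 2: a globally smooth copy of the upper layers.}
Fix a smooth cutoff $\chi$ on $\C$ that equals $1$ for $|\zeta|\le4$ and $0$ for $|\zeta|\ge5$. For a neuron with pre-activation $a$ in the DNN, set
\[
Q(\zeta)=\chi(\zeta/\delta)\big(g(a+\zeta)-g(a)-g'(a)\zeta\big),\qquad\Gamma(\zeta)=g'(a)\zeta+Q(\zeta).
\]
For $|\zeta|<4\delta$, the function $\Gamma(\zeta)=g(a+\zeta)-g(a)$ is holomorphic. As a map of the real plane, $Q$ has first derivative at most $C_2\delta$ and second derivative at most $C_2$ everywhere, with $C_2$ absolute. We take $c_0\le1/(6C_2)$.

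For a complex perturbation $\mathbf v$ of $\mathbf h^\ell$, define
\[
\Psi^{\ell+1}(\mathbf v)=\W^{\ell+1}\mathbf v,\qquad\Psi^{k+1}(\mathbf v)=\W^{k+1}\Gamma(\Psi^k(\mathbf v))\quad(\ell<k\le L),
\]
with $\Gamma$ applied neuron by neuron. Let $\Psi_\ell(\mathbf v)$ be the concatenation of these blocks. Expanding the recursion,
\begin{equation}\label{eq:duhamel}
\Psi^k(\mathbf v)=\J^{k,\ell}\mathbf v+\sum_{\ell<p<k}\J^{k,p}Q(\Psi^p(\mathbf v)).
\end{equation}
Let $\mathbf v$ be arbitrary, and let $\mathbf X$ be a matrix with columns $\mathbf X_i$ and $\|\mathbf X\|\le\delta/(2\Lambda)$. We claim that the matrix $\Delta^k$ with columns $\Psi^k(\mathbf v+\mathbf X_i)-\Psi^k(\mathbf v)$ satisfies
\begin{equation}\label{eq:diff}
\|\Delta^k\|\le2\Lambda\|\mathbf X\|.
\end{equation}
Assume this for all $p<k$, so that $\|\Delta^p\|\le\delta$. By Taylor's theorem, the matrix of increments of $Q(\Psi^p)$ equals $\mathbf D_1\Delta^p+\mathbf D_2\overline{\Delta^p}+\mathbf S$. Here $\mathbf D_1,\mathbf D_2$ are diagonal with entries at most $C_2\delta$ in modulus, and $|S_{ji}|\le C_2|\Delta^p_{ji}|^2$. All absolute row and column sums of $\mathbf S$ are at most $C_2\|\Delta^p\|^2$, so by Schur's test $\|\mathbf S\|$ obeys the same bound. The matrix of increments thus has norm at most $3C_2\delta\|\Delta^p\|$. Now \eqref{eq:duhamel} gives $\|\Delta^k\|\le\Lambda\|\mathbf X\|(1+6C_2L\Lambda\delta)$, which proves \eqref{eq:diff}. Taking one column and subdividing a segment shows that each $\Psi^k$ is globally $2\Lambda$-Lipschitz.

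\paragraph{Step 3: one layer.}
Keep the conditioning of Step 1, and put $\boldsymbol\xi^{(n)}=(\xi_1,\dots,\xi_n,0,\dots,0)$. Flipping one unclamped bit changes one coordinate of $\boldsymbol\xi^{(n)}$. The matrix of all these changes has rows with disjoint supports, so its norm is at most $\eta$. By \eqref{eq:diff}, for any coordinate of $\Psi_\ell(\mathbf v+\boldsymbol\xi^{(n)})$ and any configuration of the bits, the squared changes under all single flips sum to at most $4\Lambda^2\eta^2$.

A real function of independent bits whose squared changes always sum to at most $s^2$ deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2s^2)}$ \cite[Theorem 6.7]{blm}. Therefore, for every fixed $\mathbf v$ and $n$,
\begin{equation}\label{eq:subg}
\text{each coordinate of }\Psi_\ell(\mathbf v+\boldsymbol\xi^{(n)})\text{ is }C\Lambda\eta\text{-sub-Gaussian about its mean.}
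\end{equation}

By a \emph{test function} $\varphi$ we mean either one coordinate divided by $\delta$, or $\Phi$ evaluated at $\mathbf a^{L+1}$ plus the last block. Test functions are holomorphic and bounded by $4$ on the open polydisc of radius $4\delta$. We claim that if $\|\Psi_\ell(\mathbf v)\|_\infty\le\delta$, then for all test functions and all $n$,
\begin{equation}\label{eq:layer}
\big|\E\varphi(\Psi_\ell(\mathbf v+\boldsymbol\xi^{(n)}))-\varphi(\Psi_\ell(\mathbf v))\big|\le3ne^{-q}.
\end{equation}
This is trivial for $n=0$. Assume it for $n-1$. Applied to the coordinates, it shows that all coordinates of $\Psi_\ell(\mathbf v+\boldsymbol\xi^{(n-1)})$ have means of modulus at most $2\delta$. By \eqref{eq:subg} and \eqref{eq:small}, the event
\[
\mathcal G=\{\|\Psi_\ell(\mathbf v+\boldsymbol\xi^{(n-1)})\|_\infty\le3\delta\}
\]
fails with probability at most $e^{-q}$.

Condition on $\boldsymbol\xi^{(n-1)}$. Put $\rho=\delta/(2\Lambda)$ and $H(t)=\varphi(\Psi_\ell(\mathbf v+\boldsymbol\xi^{(n-1)}+t\mathbf e_n))$. On $\mathcal G$, the Lipschitz bound shows that $H$ is holomorphic for $|t|<\rho$ and that $|H(t)|\le3+|t|/\rho$ on all of $\C$. Its Taylor polynomial $P$ of degree $q-1$ then satisfies
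\[
|H(t)-P(t)|\le12\,(2|t|/\rho)^q\qquad(t\in\C).
\]
For $|t|\le\rho/2$ this follows from Cauchy's estimates, and for larger $|t|$ by bounding $H$ and $P$ separately. By \eqref{eq:moments}, $\E P(\xi_n)=H(0)$ and
\[
|\E H(\xi_n)-H(0)|\le12\,(C\eta\sqrt q/\rho)^q\le e^{-q}.
\]
Off $\mathcal G$ we have $|\E H(\xi_n)-H(0)|\le\max\{2,\E|\xi_n|/\rho\}=2$. Averaging over $\boldsymbol\xi^{(n-1)}$ proves \eqref{eq:layer}.

\paragraph{Step 4: all layers.}
Put $\boldsymbol\psi_0=0$ and $\boldsymbol\psi_\ell=\Psi_\ell(\mathbf Z^\ell-\mathbf h^\ell)$. The block of $\boldsymbol\psi_\ell$ in layer $\ell+1$ is $\mathbf z^{\ell+1}-\mathbf a^{\ell+1}$. Let $T$ be the first $\ell\le L$ with $\|\boldsymbol\psi_\ell\|_\infty>\delta/2$, and $T=\infty$ if there is none.

Condition on the layers below $\ell$, on the event $T\ge\ell$. Then Step 1 applies. For $\mathbf v_0=g(\mathbf z^\ell)-\mathbf h^\ell=\Gamma(\mathbf z^\ell-\mathbf a^\ell)$, the vector $\Psi_\ell(\mathbf v_0)$ agrees with $\boldsymbol\psi_{\ell-1}$ above layer $\ell$. By \eqref{eq:mean}, $\mathbf v=\E\mathbf Z^\ell-\mathbf h^\ell$ satisfies
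\[
\|\Psi_\ell(\mathbf v)-\Psi_\ell(\mathbf v_0)\|_\infty\le C\Lambda\sqrt Ne^{-q}\le\delta/2 .
\]
By the Schwarz lemma, test functions are $C/\delta$-Lipschitz in $\|\cdot\|_\infty$ on the polydisc of radius $\delta$. So \eqref{eq:layer} gives, for each test function of the layers above $\ell$,
\begin{equation}\label{eq:drift}
|\E\varphi(\boldsymbol\psi_\ell)-\varphi(\boldsymbol\psi_{\ell-1})|\le3Ne^{-q}+C\Lambda\sqrt Ne^{-q}/\delta\le e^{-q/2}/L.
\end{equation}

Now remove the conditioning. Fix a neuron above layer $\ell$. By \eqref{eq:subg} and \eqref{eq:drift}, its coordinate in $\boldsymbol\psi_{\min\{\ell,T\}}$ is the sum of a drift of modulus at most $\delta e^{-q/2}$ and a martingale with at most $L$ conditionally $C\Lambda\eta$-sub-Gaussian increments. A union bound and \eqref{eq:small} give
\[
P(T<\infty)\le CNL^2\exp\left(-\frac{c\delta^2}{L\Lambda^2\eta^2}\right)\le e^{-q}.
\]
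The same decomposition, and \eqref{eq:drift} for $\Phi$, show that the last block $\boldsymbol\zeta$ of $\boldsymbol\psi_{\min\{L,T\}}$ satisfies
\[
|\E\zeta_j|\le e^{-q/2},\qquad\E|\zeta_j|^2\le CL\Lambda^2/R,\qquad|\E\Phi(\mathbf a^{L+1}+\boldsymbol\zeta)-\Phi(\mathbf a^{L+1})|\le e^{-q/2}.
\]

Finally, the original SFNN has $\mathbf z^{L+1}-\mathbf a^{L+1}=\boldsymbol\zeta$ except on an event of probability at most $(1+NLRU)e^{-q}\le e^{-0.9q}$. It always satisfies $\|\mathbf z^{L+1}-\mathbf a^{L+1}\|\le C\Lambda\sqrt NU$. By Cauchy--Schwarz and \eqref{eq:small}, the exceptional event changes each of the three expectations by at most $e^{-q/3}\le1/R$. This proves Lemma~\ref{le:key}.

\subsection{Proof of Lemma \ref{le:stair}}\label{sec:pfstair}

The logistic density $\phi(t)=\beta\sigma'(\beta t)$ has Fourier transform $\vartheta(\xi/\beta)$, where $\vartheta(\xi)=\pi\xi/\sinh(\pi\xi)$. Fix an even Schwartz probability density $P$ with $\widehat P$ supported in $[-1,1]$, and a smooth even $\chi$ that equals $1$ on $[-2,2]$ and vanishes off $[-3,3]$. Define a kernel $Q$ by
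\[
\widehat Q(\xi)=\widehat P(\xi/\beta)+\chi(\xi/\omega)\left(\frac1{\vartheta(\xi/\beta)}-\widehat P(\xi/\beta)\right).
\]
As a function of $\xi/\omega$, the second term is supported in $[-3,3]$ and has $C^2$ norm $O(\omega/\beta)$. Hence $\|Q\|_1\le1+C\omega/\beta\le1+1/(3L)$. The Schwartz kernel $V=Q*\phi$ has $\|V\|_1\le2$ and $\widehat V=1$ on $[-2\omega,2\omega]$. It reproduces the functions in the definition of $\BL_\omega$, so $\sup|f-f*V|\le3\BL_\omega(f)$.

Let $\psi=f'*Q$, so that $(f*V)'=\psi*\phi$. This function is bounded by $1+1/(3L)$ and has spectrum in $[-\beta,\beta]$. It is therefore entire, with $|\psi(s+\ii y)|\le2e^{\beta|y|}$. For a decaying function that is holomorphic in $|\im s|\le1/\beta$ and has bounded $L^1$ norms on horizontal lines, the trapezoidal rule with step $\Delta=1/(\beta q)$ has error $O(e^{-2\pi q})$ \cite[Theorem 5.1]{trefethen}. Thus, uniformly in $t\in\R$,
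\[
\sum_{u\in\mathbb Z}\Delta\,\psi(u\Delta)\phi(t-u\Delta)=(f*V)'(t)+O(e^{-q}),\qquad\sum_{u\in\mathbb Z}\Delta\,\phi(t-u\Delta)=1+O(e^{-q}).
\]
Keep the indices with $\mathrm{dist}(u\Delta,I)\le q/\beta$, of which there are at most $\beta\gamma q+2q^2+1$, and set
\[
g(t)=g_0+\sum_u\Delta\,\psi(u\Delta)\,\sigma(\beta(t-u\Delta)).
\]
Choose $g_0$ so that $g=f*V$ at one point of $I$. The second identity gives $|g'|\le1+1/L$ on $\R$. On $I$ the discarded terms contribute $O(e^{-q})$ to the first identity, so $|g-f*V|\le C\gamma e^{-q}$ there. Finally, $\beta g(t/\beta)$ has shifts $u/q$ and coefficients of modulus at most $2/q$, which gives \eqref{eq:regular}. This proves Lemma~\ref{le:stair}.

\subsection{Proofs of Lemmas \ref{le:cramer}, \ref{le:simulate} and \ref{le:local}}\label{sec:pfthree}

\begin{proof}[Proof of Lemma \ref{le:cramer}]
Take a compact interval $I_0$ in the interior of $I$ on which $f$ is not affine. The quotients $D_s(u)=(f(u+s)-f(u))/s$ are bounded by $1$ and converge in $L^2(I_0)$ to the non-constant function $f'$. So there is $s_0\in(0,1]$ with $I_0+s_0\subset I$ and $\int_{I_0}(a+bD_s)^2\ge c(a^2+b^2)$ for all $0<s\le s_0$ and all $a,b$. Let $s=s_0/\max\{1,|a|+|b|\}$ and $X(u)=e^{\ii(au+bf(u))}$. The phase increment $s(a+bD_s)$ has modulus at most $1$, and therefore
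\[
c\min\{a^2+b^2,1\}\le\int_{I_0}|X(u+s)-X(u)|^2du\le4\int_I|X-\E X|^2=1-|\E X|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:simulate}]
A step function or clipped ReLU is affine on $(-d,d)$. Then $\psi=p$ works, by symmetry and $P(\rho|G|\ge d/2)\le e^{-q}$. Let $p(t)=\sigma(\beta(t-t_*))$ with $|t_*|\ge d$. If $\beta d\ge2q$, a constant $\psi\in\{0,1\}$ works. Otherwise $\beta\rho\le q^{-1/2}$, and we set
\[
\psi(s)=\E\big[\re p(s+\ii\rho G')\,\mathbf 1\{\beta\rho|G'|\le\pi/2\}\big].
\]
This lies in $[0,1]$, because $\re\sigma\in[0,1]$ on the strip $|\im\zeta|\le\pi/2$. Conditionally on $\beta\rho|G+\ii G'|\le\pi/2$, the mean of $p(t+\rho(G+\ii G'))$ is $p(t)$ by the mean value property. This event fails with probability at most $e^{-\pi^2q/8}\le e^{-q}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:local}]
There is an even function $\widehat V$, supported in $[-1,1]$ and equal to $1$ near $0$, with $|\widehat V^{(k)}|\le(Ck^2)^k$ for all $k\ge1$ \cite[Section 1.3]{hormander}. Integration by parts gives $\int|s|^q|V(s)|\,ds\le(Cq^2)^q$. The kernel $V_\omega=\omega V(\omega\,\cdot)$ reproduces all polynomials, and $f*V_\omega$ has spectrum in $[-\omega,\omega]$.

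Fix $t$, and let $P$ be the best approximation of degree at most $q$ on $[t-r,t+r]$. On this interval $|P-f(t)|\le2r$. Chebyshev's growth inequality gives $|f-P|(t+s)\le3r(2|s|/r)^q$ for $|s|\ge r$. Hence
\[
|f-f*V_\omega|(t)=|(f-P)-(f-P)*V_\omega|(t)\le(1+\|V\|_1)E+3r\left(\frac{2Cq^2}{\omega r}\right)^q .
\]
It remains to take $\omega=2eCq^2/r$.
\end{proof}

\section{Conclusion}

A trained DNN can be transferred to an SFNN of the same depth without an intermediate model and without fine-tuning. For sigmoid networks with bounded Jacobians and fixed depth, one linear map of the parameters achieves polynomially small bias with polylogarithmically many units per neuron. For Lipschitz activations, at fixed depth and with bounded norms and ranges, band-limited approximation of the activation determines the worst-case cost up to logarithmic factors.

The results have three limits. The lower bounds concern worst-case inputs and first layers of conditionally independent units, so ReLU networks may transfer more cheaply on typical data, or to neurons with memory. We have not optimized the powers of the logarithms and of the depth, and we make no claim about performance at practical widths. Finally, the theorems preserve what the DNN has learned; whether further stochastic training improves generalization, as the experiments of \cite{lee} suggest, is not addressed here.

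\begin{thebibliography}{99}\small
\bibitem{ball} K.~Ball. Cube slicing in $\R^n$. \emph{Proc. Amer. Math. Soc.}, 97:465--473, 1986.
\bibitem{beuzeville} T.~Beuzeville, J.~Latz and D.~J.~Higham. Large scale, low precision neural networks can be exact in expectation. arXiv:2612.34793, 2026.
\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{cailow} T.~T.~Cai and M.~G.~Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39:1012--1041, 2011.
\bibitem{castella} F.~Castella, P.~Chartier, S.~Descombes and G.~Vilmart. Splitting methods with complex times for parabolic equations. \emph{BIT}, 49:487--508, 2009.
\bibitem{danchenko} V.~I.~Danchenko. Approximation properties of sums of the form $\sum_k\lambda_kh(\lambda_kz)$. \emph{Math. Notes}, 83, 2008.
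\bibitem{daniely} A.~Daniely and E.~Granot. Generalization bounds for neural networks via approximate description length. In \emph{NeurIPS}, 2019.
\bibitem{dou} T.~Dou et al. Training single-electron and single-photon stochastic physical neural networks. arXiv:2604.10861, 2026.
\bibitem{esseen} C.~G.~Esseen. On the Kolmogorov--Rogozin inequality for the concentration function. \emph{Z. Wahrsch. Verw. Gebiete}, 5:210--216, 1966.
\bibitem{hormander} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
\bibitem{kz} V.~Koltchinskii and M.~Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. arXiv:1810.02767, 2018.
\bibitem{lee} K.~Lee, J.~Kim, S.~Chong and J.~Shin. Simplified stochastic feedforward neural networks. arXiv:1704.03188, 2017.
\bibitem{lns} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113:221--253, 1999.
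\bibitem{mss} W.~Maass, G.~Schnitger and E.~D.~Sontag. On the computational power of sigmoid versus Boolean threshold circuits. In \emph{FOCS}, 1991.
\bibitem{nair} V.~Nair and G.~E.~Hinton. Rectified linear units improve restricted Boltzmann machines. In \emph{ICML}, 2010.
\bibitem{neal} R.~M.~Neal. Connectionist learning of belief networks. \emph{Artificial Intelligence}, 56:71--113, 1992.
\bibitem{neumann} J.~von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In \emph{Automata Studies}, 1956.
\bibitem{raiko} T.~Raiko, M.~Berglund, G.~Alain and L.~Dinh. Techniques for learning binary stochastic feedforward neural networks. In \emph{ICLR}, 2015.
\bibitem{rueckauer} B.~Rueckauer, I.-A.~Lungu, Y.~Hu and M.~Pfeiffer. Theory and tools for the conversion of analog to spiking convolutional neural networks. arXiv:1612.04052, 2016.
\bibitem{psa} A.~Shekhovtsov, V.~Yanush and B.~Flach. Path sample-analytic gradient estimators for stochastic binary networks. In \emph{NeurIPS}, 2020.
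\bibitem{ss} D.~A.~Spielman and N.~Srivastava. An elementary proof of the restricted invertibility theorem. \emph{Israel J. Math.}, 190:83--91, 2012.
\bibitem{stefanski} L.~A.~Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods}, 18:4335--4358, 1989.
\bibitem{szego} G.~Szeg\H{o}. \"Uber eine Eigenschaft der Exponentialreihe. \emph{Sitzungsber. Berl. Math. Ges.}, 23:50--64, 1924.
\bibitem{talagrand} M.~Talagrand. A new look at independence. \emph{Ann. Probab.}, 24:1--34, 1996.
\bibitem{tang} Y.~Tang and R.~Salakhutdinov. Learning stochastic feedforward neural networks. In \emph{NIPS}, 2013.
\bibitem{teh} Y.~W.~Teh and G.~E.~Hinton. Rate-coded restricted Boltzmann machines for face recognition. In \emph{NIPS}, 2000.
\bibitem{timan} A.~F.~Timan. \emph{Theory of Approximation of Functions of a Real Variable}. Pergamon, 1963.
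\bibitem{trefethen} L.~N.~Trefethen and J.~A.~C.~Weideman. The exponentially convergent trapezoidal rule. \emph{SIAM Review}, 56:385--458, 2014.
\end{thebibliography}

\end{document}
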